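\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\bX}{\mathbf X}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{Sharp Thresholds for Learning Gaussian DAG Models\\ and the Exact Price of the Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

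\begin{document}
\maketitle

\begin{abstract}
We consider exact recovery of an equal-variance Gaussian DAG with $n$ nodes, in-degree at most $d$, edge weights of magnitude at least $b$, and diagonal precision entries at most $\tau$. Daskalakis, Kandiros and Yao proved that $O(\max(b^{-4},\tau b^{-2})\,d\log n)$ samples suffice for every condition number $\kappa$, and that this is tight up to a factor of order $d$. We find the leading constants. For sparse graphs with $d=o(b^{-4}+\tau b^{-2})$, we give an algorithm that needs only
\[
(1+o(1))\max\Big\{16\,b^{-4},\ 2\big(1+\sqrt{1+\alpha}\big)^2\tau b^{-2}\Big\}\log n
\]
samples, where $\alpha$ is the limit of $\log\log\kappa/\log n$, capped at $1$. With any fixed fraction fewer samples, the worst-case success probability of every estimator tends to zero, provided that either $\tau b^2\ge2$, or $d\to\infty$ and $b^2\log n\to0$. In the remaining cases we locate the threshold within a factor of $2$. The condition number therefore does affect the sample complexity, but only when it is at least stretched-exponential in $n$, and by a factor of at most $1.46$.
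\end{abstract}

\section{Introduction and Background}

Directed acyclic graphs (DAGs) are a standard language for cause and effect, and estimating one from observations is a basic task of causal inference. For linear models with Gaussian noise the distribution does not in general determine the graph. It does when all noise variables have the same variance \cite{PB14}, and this model has become a benchmark for understanding how much data structure learning requires.

Early guarantees for it deteriorate polynomially with the condition number $\kappa$ of the covariance matrix. Daskalakis, Kandiros and Yao \cite{DKY25} removed this dependence. Let $b$ be the smallest edge weight and $\tau$ the largest diagonal entry of the precision matrix. Their Theorem~2.1 finds a topological ordering from $O(b^{-4}d\log(n/d))$ samples, and then the parents from $O(\tau b^{-2}d\log(n/d))$ samples. Their Theorem~2.3 gives the lower bound $\Omega(\max(b^{-4},\tau b^{-2})\log n)$. These bounds leave two questions open. At what sample size does recovery become possible? And does an ill-conditioned model cost anything at all?

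We answer both questions over a wide range of parameters. The optimal success probability jumps from $0$ to $1$ at an explicit sample size that does not involve $d$. For the ordering the jump occurs at $16\,b^{-4}\log n$. For the parents it occurs at $c\,\tau b^{-2}\log n$. Here $c=8$ when $\kappa\le\exp(n^{o(1)})$, and $c$ increases to $6+4\sqrt2\approx11.66$ as $\kappa$ becomes exponential in $n$. The whole graph costs the larger of the two amounts.

Both constants reflect the structure of DAGs. The constant $16$ comes from graphs in which nearly $n^2$ long directed paths can each be reversed with almost no effect except at their two endpoints. The dependence on $\kappa$ comes from counting how many variables can be almost determined by one parent set.

Section~\ref{sec:prior} reviews prior work and Section~\ref{sec:prelim} defines the model. Section~\ref{sec:results} states the algorithm, the lower bounds and the resulting threshold. Section~\ref{sec:sketch} outlines the analysis, and the appendices give complete proofs.

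\subsection{Prior work}\label{sec:prior}

Ordering the nodes by conditional variances goes back to \cite{GH18,CDW19}. Gao, Tai and Aragam \cite{GTA22} proved that the sample complexity has order $d\log(n/d)$ when $b$ and the spectral bounds are treated as constants. The work closest to ours is \cite{DKY25}. More recently, Shin, Kang, Lee and Park \cite{SKLP26} gave a polynomial-time algorithm that uses $O((d^2V\tau b^{-2}+V^2b^{-4})\log n)$ samples for $b\le1$, where $V$ is the largest variance. They observe that nodes which are not yet ready to be selected need only one-sided control of their scores, and our analysis is one-sided in the same way. None of these papers determines a leading constant.

Sharp constants are known for support recovery in regression, for example for the Lasso under incoherence \cite{Wai09}. Thresholds that are sums of two square roots are familiar from the Gaussian sequence model \cite{BNST18}. For dependent designs, \cite{GTA23,GA25} obtain optimal rates in terms of eigenvalue-type quantities, which we do not assume to be bounded.

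We borrow several tools. Estimation by a tournament of pairwise tests is due to Le Cam and Birg\'e \cite{Bir83}, and \cite{GTA23} uses it for neighbourhood selection. Linear tests between convex hypotheses are classical; see \cite{GJN15}. Regressing on the union of two candidate sets comes from \cite{MVL20} and is used in \cite{DKY25}. Our vectors $z_j$ are debiasing directions in the spirit of \cite{ZZ14,JM14}. Lemma~\ref{lem:count} is a sphere-packing argument, and Lemma~\ref{lem:masked} uses the determinant potential known from linear bandits \cite{APS11}.

\subsection{Preliminaries and Problem Settings}\label{sec:prelim}

Let $G$ be a DAG on $[n]$ with weight matrix $B=(b_{ji})$, where $b_{ji}\ne0$ exactly when $j\to i$. The variables satisfy
\[
X_i=\sum_{j\in\pa(i)}b_{ji}X_j+Z_i,\qquad Z_1,\dots,Z_n\ \text{i.i.d.}\ \cN(0,1).
\]
As in the main theorem of \cite{DKY25}, the noise variance is known and equal to one. The precision matrix is $\Theta=(I-B)(I-B)^\top$, the covariance matrix is $\Sigma=\Theta^{-1}$, and
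\[
\tau(G)=\max_j\Theta_{jj}=1+\max_j\sum_l b_{jl}^2 .
\]
Write $\|v\|_\Sigma=(v^\top\Sigma v)^{1/2}=\|(I-B)^{-1}v\|$. We have
\begin{equation}\label{eq:coord}
|v_j|\le\sqrt{\tau(G)}\,\|v\|_\Sigma\ \text{ for all }j,\qquad |v_k|\le\|v\|_\Sigma\ \text{ if $k$ is the last node of $\supp v$},
\end{equation}
where ``last'' refers to any topological ordering. The first bound is Cauchy--Schwarz. The second holds because $(I-B)^{-1}$ is upper triangular with unit diagonal in such an ordering.

Let $n\ge2$, $1\le d\le n$, $0<b\le1$, $\tau\ge1$ and $1\le\kappa\le\infty$. The class $\mathcal M$ consists of the models with in-degree at most $d$, all nonzero $|b_{ji}|\ge b$, $\tau(G)\le\tau$, and $\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)\le\kappa$. The class of \cite{DKY25} is the case $\kappa=\infty$. The condition number will enter only through
\[
\Lambda=\min\{n,\ 1+\log\kappa\}.
\]

Let $p_{\rm graph}(m)=\sup_{\hat G}\inf_{\mathcal M}\Pr(\hat G=G)$, where $\hat G$ sees $\lfloor m\rfloor$ independent samples. Define $p_{\rm ord}(m)$ in the same way for the task of returning a topological ordering of $G$. Define $p_{\rm par}(m)$ for the task of returning $G$ when a topological ordering is supplied. All three are nondecreasing in $m$, and $p_{\rm graph}\le\min(p_{\rm ord},p_{\rm par})$.

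Our upper bound holds for all parameter values. The asymptotic statements concern the following regime.

\begin{assumption}\label{ass}
The parameters depend on $n\to\infty$. They satisfy $d\ge2$, $\tau\ge2$ and $\kappa\ge24\tau^2$. Both $d$ and $\log\tau$ are $n^{o(1)}$, and $\log\Lambda/\log n\to\alpha\in[0,1]$.
\end{assumption}

The data matrix $\bX\in\R^{m\times n}$ has columns $x_j$, and $\xi_j\in\R^m$ holds the samples of $Z_j$. We write $P_U$ for the orthogonal projection onto the span of $\{x_j:j\in U\}$, and $P_U^\perp=I-P_U$. For $j\in U$ let $a_{j,U}=\bX_U(\bX_U^\top\bX_U)^{-1}e_j$. Then $\ip{a_{j,U}}{y}$ is the coefficient of $x_j$ in the least squares regression of $y$ on $\bX_U$.

\section{Results}\label{sec:results}

\subsection{Information Theoretic Recovery}

The algorithm takes $d$, $b$, $\kappa$ (possibly $\infty$), an accuracy $\epsilon\in(0,1]$ and a failure probability $\delta\in(0,1)$. It does not need $\tau$. Set
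\begin{gather*}
\eta=\epsilon/40,\qquad K=\lceil2/\eta\rceil,\qquad \ell=\log(n/\delta)+\eta^{-2}\log(8d),\qquad \ell'=\ell+\log\Lambda,\\
\rho=(1+7\eta)\big(\sqrt{2\ell}+\sqrt{2\ell'}\big),\qquad \omega=b/\rho,\qquad \theta=\sqrt{\ell'}\big/\big(\sqrt\ell+\sqrt{\ell'}\big).
\end{gather*}

\paragraph{The tournament.} Let $T$ be an ordered list of nodes. For each $j\in T$, let $z_j\in\R^m$ be the shortest vector such that
\begin{equation}\label{eq:z}
\|z_j\|\le\omega,\qquad \|P_Uz_j-a_{j,U}\|\le\eta^2\omega\quad\text{whenever } j\in U\subseteq T,\ |U|\le2d.
\end{equation}
These constraints are convex. If they are infeasible, the algorithm reports failure. Put $z_{j,U}=a_{j,U}+P_U^\perp z_j$.

A \emph{pattern} is a vector $s\in\{-1,0,1\}^T$ with at most $d$ nonzero entries. For patterns $s\ne s'$, let
\[
U=\supp s\cup\supp s',\qquad D=\{j:s_j\ne s'_j\},\qquad \sigma_j=\operatorname{sign}(s_j-s'_j).
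\]
Let $w=\sum_{j\in D}\pi_j\sigma_ja_{j,U}$ be the shortest convex combination of the vectors $\sigma_ja_{j,U}$, $j\in D$. The \emph{separation} of the pair is $k(s,s')=\omega^2/\|w\|^2$. The pair is \emph{far} if $k(s,s')\ge K$, and \emph{near} otherwise. For $y\in\R^m$ define
\[
F_{s,s'}(y)=
\begin{cases}
\sum_{j\in D}\pi_j\sigma_j\big(\ip{a_{j,U}}{y}-\tfrac b2(s_j+s'_j)\big)&\text{for a far pair},\\[2pt]
\sigma_j\big(\ip{z_{j,U}}{y}-\theta b(s_j+s'_j)\big),\ \text{with $j$ the last element of $D$},&\text{for a near pair}.
\end{cases}
\]
The pattern $s$ \emph{wins on $(y,T)$} if $F_{s,s'}(y)>\eta b$ for every $s'\ne s$. Since $F_{s',s}=-F_{s,s'}$, there is at most one winner.

\paragraph{The variance test.} A set $A$ \emph{explains} node $i$ if
\[
R(i,A):=\|P_A^\perp x_i\|^2+|A|\ \le\ m(1+b^2/2).
\]

\begin{algorithm}[ht]
\caption{Recovering the DAG layer by layer}\label{alg}
\begin{algorithmic}[1]
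\STATE $T\gets[\,]$
\WHILE{$|T|<n$}
\STATE $M\gets\emptyset$
\FOR{$i\notin T$}
\IF{a pattern $s$ wins on $(x_i,T)$ and $\supp s$ explains $i$}
\STATE $M\gets M\cup\{i\}$, \ $\widehat{\pa}(i)\gets\supp s$
\ENDIF
\ENDFOR
\STATE If $M=\emptyset$, report failure. Otherwise append $M$ to $T$ in increasing order.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

If only an ordering is wanted, replace the condition in line 5 by ``some $A\subseteq T$ with $|A|\le d$ explains $i$''. We call this the \emph{ordering variant}. It is essentially Phase~1 of Algorithm~1 in \cite{DKY25}.

\begin{theorem}\label{thm:upper}
Let
\[
m_{\rm ord}=\frac{16\,\ell}{b^4},\qquad m_{\rm par}=\frac{2\tau\big(\sqrt\ell+\sqrt{\ell'}\big)^2}{b^2},\qquad m_0=C_\epsilon\Big(d\log\frac{en}{d}+\frac{\ell}{b^2}\Big),
\]
where $C_\epsilon$ is a sufficiently large constant depending only on $\epsilon$. For every model in $\mathcal M$, each of the following holds with probability at least $1-\delta$.
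\begin{itemize}
\item[(i)] The ordering variant returns a topological ordering, provided that
\[m\ge\max\{(1+\epsilon)m_{\rm ord},\ C_\epsilon b^{-2}(d\log(en/d)+\ell)\}.\]
\item[(ii)] Given a topological ordering, the tournament of each node on its predecessors has a winner whose support is its parent set, provided that $m\ge\max\{(1+\epsilon)m_{\rm par},\ m_0\}$.
\item[(iii)] Algorithm~\ref{alg} returns $G$, provided that $m\ge\max\{(1+\epsilon)m_{\rm ord},\ (1+\epsilon)m_{\rm par},\ m_0\}$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:upper}.

\subsection{Information Theoretic Lower Bound}

Let $c_\alpha=2(1+\sqrt{1+\alpha})^2$, so that $c_0=8$ and $c_1=6+4\sqrt2$. The following strong converses are proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Suppose that Assumption~\ref{ass} holds, and fix $c>0$.
\begin{itemize}
\item[(i)] If $b\to0$ and $c<8$, then $p_{\rm ord}(c\,b^{-4}\log n)\to0$.
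\item[(ii)] If $d\to\infty$, $b^2\log n\to0$ and $c<16$, then $p_{\rm ord}(c\,b^{-4}\log n)\to0$.
\item[(iii)] If $\tau\to\infty$ and $c<c_\alpha$, then $p_{\rm par}(c\,\tau b^{-2}\log n)\to0$.
\end{itemize}
\end{theorem}

In (ii) the degree may grow arbitrarily slowly. The models used for (i) and (ii) have condition number $1+o(1)$.

\subsection{The Sharp Threshold}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass} holds and $d=o(b^{-4}+\tau b^{-2})$. Put
\[
m^*=\max\Big\{\frac{16}{b^4},\ \frac{2(1+\sqrt{1+\alpha})^2\,\tau}{b^2}\Big\}\log n .
\]
For every fixed $\epsilon\in(0,1)$, we have $p_{\rm graph}((1+\epsilon)m^*)\to1$ and $p_{\rm graph}((1-\epsilon)m^*/2)\to0$. If in addition
\[
\text{(a) }\ \tau b^2\ge2,\qquad\text{or}\qquad\text{(b) }\ d\to\infty\ \text{ and }\ b^2\log n\to0,
\]
then $p_{\rm graph}((1-\epsilon)m^*)\to0$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:upper}(iii) with accuracy $\epsilon/2$ and $\delta=1/\log n$. Then $\ell\sim\log n$ and $\ell'\sim(1+\alpha)\log n$, so $\max(m_{\rm ord},m_{\rm par})\sim m^*$. The quantity $b^{-4}+\tau b^{-2}$ tends to infinity and $b^{-2}$ is at most its square root, so $m_0=o(m^*)$.

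For the converses, pass to a subsequence along which the same term attains the maximum in $m^*$. If the second term does, then $\tau\ge b^{-2}$ because $c_\alpha<16$. Hence $\tau^2\ge\tau b^{-2}\to\infty$, and Theorem~\ref{thm:lower}(iii) applies. Otherwise the first term is strictly larger, so $b\to0$ and (a) fails. Then Theorem~\ref{thm:lower}(i) applies, and under (b) so does Theorem~\ref{thm:lower}(ii).
\end{proof}

\subsection{Discussion and Comparison}

With $\epsilon=1$ and $\kappa=\infty$, Theorem~\ref{thm:upper}(iii) requires
\[
O\big((b^{-4}+\tau b^{-2})\log(n/\delta)+d\log(en/d)\big)
\]
samples. In \cite[Theorem 2.1]{DKY25}, the term $d\log(n/d)$ is multiplied by $\max(b^{-4},\tau b^{-2})$. Under (a) or (b), Theorem~\ref{thm:main} reduces the ratio between the upper and lower bounds from order $d$ to $1+o(1)$. It also raises the error probability in the lower bound from $1/2$ to $1-o(1)$.

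The two phases have sharp thresholds of their own under Assumption~\ref{ass}. For the ordering it is $16b^{-4}\log n$, when (b) holds and $d=o(b^{-2})$. For the parents it is $c_\alpha\tau b^{-2}\log n$, when $\tau\to\infty$ and $d=o(\tau b^{-2})$. A polynomial condition number has $\alpha=0$. Removing the bound on $\kappa$ altogether multiplies the threshold by at most $c_1/c_0=(3+2\sqrt2)/4<1.46$.

Some questions remain. If the ordering term dominates and (b) fails, we only place its constant in $[8,16]$. We do not determine the constant when $d$ is a power of $n$, or is at least of order $b^{-4}+\tau b^{-2}$. Finally, like Algorithm~1 of \cite{DKY25}, our algorithm examines $n^{O(d)}$ sets.

\section{Proof Sketch of the Analysis}\label{sec:sketch}

\subsection{Finding the topological ordering}

All the scores $R(i,A)$ of one node share their main fluctuation, $\|\xi_i\|^2-m$. Keeping it below $mb^2/2$ for all $n$ nodes costs $16b^{-4}\log n$ samples. The choice of $A$ affects only smaller terms. When $d$ exceeds $b^{-2}$, even those terms cannot be controlled for every $A$. Here the margin in the tournament helps. The regions in which different patterns win are separated, so Gaussian isoperimetry confines the winner to a list of size $e^{O_\epsilon(\ell)}$. This holds even when some parents of $i$ lie outside $T$.

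For the converse, we want to reverse a path from a source with unusually large $\|\xi_j\|$ to a sink with unusually small $\|\xi_i\|$. Many sources must reach many sinks, so paths have to merge. Reversing a path then changes v-structures, which would normally be visible in $\Theta$. We cancel their contribution using Hadamard weights.

\subsection{Finding the parents}

The competitors of the true pattern at separation about $k$ involve roughly $e^{k\ell}$ different sets $U$ at most. Each set causes an error with probability roughly $e^{-k\rho^2/8}$. Since $\rho^2>8\ell$, far competitors are harmless.

Every near comparison is decided, up to a negligible error, by one statistic $\ip{z_j}{\xi_i}$. Because we test the \emph{last} differing coordinate, at most $d\Lambda$ non-parents of a given node are ever tested. Over the whole graph there are $nd$ possible false negatives and $nd\Lambda$ possible false positives. Balancing them gives $\sqrt\ell+\sqrt{\ell'}$. A chain with large weights shows that the factor $\Lambda$ is really present.

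\begin{thebibliography}{BNST18}\small
\bibitem[APS11]{APS11} Y. Abbasi-Yadkori, D. P\'al and C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
\bibitem[Bec09]{Bec09} I. Bechar. A Bernstein-type inequality for stochastic processes of quadratic forms of Gaussian variables. arXiv:0909.3595, 2009.
\bibitem[Bir83]{Bir83} L. Birg\'e. Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Z. Wahrsch. Verw. Gebiete} 65, 1983.
\bibitem[BLM13]{BLM13} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[BNST18]{BNST18} C. Butucea, M. Ndaoud, N. Stepanova and A. Tsybakov. Variable selection with Hamming loss. \emph{Ann. Statist.} 46, 2018.
\bibitem[CDW19]{CDW19} W. Chen, M. Drton and Y. S. Wang. On causal discovery with an equal-variance assumption. \emph{Biometrika} 106, 2019.
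\bibitem[DKY25]{DKY25} C. Daskalakis, V. Kandiros and R. Yao. Learning Gaussian DAG models without condition number bounds. arXiv:2511.06164, 2025.
\bibitem[DS01]{DS01} K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces I}, 2001.
\bibitem[DZ98]{DZ98} A. Dembo and O. Zeitouni. \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer, 1998.
\bibitem[GA25]{GA25} M. Gao and B. Aragam. Optimality and computational barriers in variable selection under dependence. arXiv:2510.03990, 2025.
\bibitem[GH18]{GH18} A. Ghoshal and J. Honorio. Learning linear structural equation models in polynomial time and sample complexity. \emph{AISTATS}, 2018.
\bibitem[GJN15]{GJN15} A. Goldenshluger, A. Juditsky and A. Nemirovski. Hypothesis testing by convex optimization. \emph{Electron. J. Stat.} 9, 2015.
\bibitem[GTA22]{GTA22} M. Gao, W. M. Tai and B. Aragam. Optimal estimation of Gaussian DAG models. \emph{AISTATS}, 2022.
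\bibitem[GTA23]{GTA23} M. Gao, W. M. Tai and B. Aragam. KL-BSS: Rethinking optimality for neighbourhood selection in structural equation models. arXiv:2306.02244.
\bibitem[JM14]{JM14} A. Javanmard and A. Montanari. Confidence intervals and hypothesis testing for high-dimensional regression. \emph{J. Mach. Learn. Res.} 15, 2014.
\bibitem[MVL20]{MVL20} S. Misra, M. Vuffray and A. Lokhov. Information theoretic optimal learning of Gaussian graphical models. \emph{COLT}, 2020.
\bibitem[PB14]{PB14} J. Peters and P. B\"uhlmann. Identifiability of Gaussian structural equation models with equal error variances. \emph{Biometrika} 101, 2014.
\bibitem[SKLP26]{SKLP26} D. Shin, B. Kang, I. Lee and G. Park. Hold-out scoring for efficient Gaussian DAG learning. arXiv:2610.02785, 2026.
\bibitem[Wai09]{Wai09} M. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \emph{IEEE Trans. Inform. Theory} 55, 2009.
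\bibitem[ZZ14]{ZZ14} C.-H. Zhang and S. Zhang. Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{J. R. Stat. Soc. B} 76, 2014.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

We use the following standard facts. Here $g$ is a standard Gaussian vector and $\Phi$ is the standard normal distribution function.
\begin{itemize}
\item[(F1)] If $f$ is $u$-Lipschitz, then $\Pr(f(g)\ge\E f(g)+t)\le e^{-t^2/(2u^2)}$. The maximum of $N$ centred Gaussians of variance at most $u^2$ has mean at most $u\sqrt{2\log N}$ \cite{BLM13}.
\item[(F2)] For a symmetric matrix $E$, $\Pr(g^\top Eg-\tr E>2\|E\|_F\sqrt x+2\|E\|x)\le e^{-x}$ \cite{Bec09}.
\item[(F3)] If $\Pr(g\in W)=\Phi(x)$, then $g$ is within distance $u$ of $W$ with probability at least $\Phi(x+u)$ \cite{BLM13}.
\item[(F4)] For $q\le m$, all singular values of an $m\times q$ standard Gaussian matrix are within $\sqrt q+t$ of $\sqrt m$, with probability at least $1-2e^{-t^2/2}$ \cite{DS01}.
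\end{itemize}

Let $\cD$ be the event that
\begin{equation}\label{eq:design}
\big|m^{-1}\ip{\bX v}{\bX v'}-v^\top\Sigma v'\big|\le\eta^2\|v\|_\Sigma\|v'\|_\Sigma
\end{equation}
for all $j$, all $U$ with $|U|\le2d$, and all $v,v'\in\R^U+\R\,\Theta e_j$. There are at most $n(en/d)^{2d}$ such subspaces. The matrix $\bX$ maps a $\Sigma$-orthonormal basis of each one to a standard Gaussian matrix with at most $2d+1$ columns. All three parts of the theorem assume $m\ge C_\epsilon(d\log(en/d)+\ell)$. So (F4) with $t=\eta^2\sqrt m/6$ and a union bound give $\Pr(\cD^c)\le e^{-\ell}$.

Fix a topological ordering. In part (ii) it is the supplied one. In parts (i) and (iii), let $T_0=\emptyset$ and $T_{t+1}=\{i:\pa(i)\subseteq T_t\}$, and order the nodes by the first $t$ with $i\in T_t$, breaking ties by index.

Below, $T$ is an initial segment of this ordering and $i\notin T$. Let $\beta$ be column $i$ of $B$ and $\mu=\bX\beta$, so that $x_i=\mu+\xi_i$. Let $\mathcal F_i$ be the $\sigma$-field generated by $(\xi_j)_{j\ne i}$. It determines $\bX_T$ and $\mu$, and it is independent of $\xi_i$.

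\subsection{Finding the ordering}

In this subsection assume $m\ge(1+\epsilon)m_{\rm ord}$ and $mb^2\ge2\ell/\eta$. Since $(1+\epsilon)^{-1/2}\le1-\epsilon/4$, we have $2\sqrt{m\ell}+2\ell\le(\frac12-4\eta)mb^2$. By (F2), the event
\[
\mathcal V=\Big\{\big|\|\xi_i\|^2-m\big|\le(\tfrac12-4\eta)mb^2\ \text{ for all }i\Big\}
\]
fails with probability at most $2ne^{-\ell}$.

\begin{lemma}\label{lem:var}
Let $\lambda\ge\ell$ satisfy $mb^2\ge25\eta^{-2}(\lambda+\sqrt{d\lambda})$. Let $\cL$ be an $\mathcal F_i$-measurable family of at most $e^\lambda$ subsets of $T$, each of size at most $d$. On $\cD\cap\mathcal V$, outside an event of probability $4e^{-2\ell}$, every $A\in\cL$ has the following properties.
\begin{enumerate}
\item If $\pa(i)\subseteq A$, then $A$ explains $i$.
\item If $\pa(i)\not\subseteq T$, then $A$ does not explain $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Expand
\[
R(i,A)=\|\xi_i\|^2-\big(\|P_A\xi_i\|^2-|A|\big)+2\ip{P_A^\perp\mu}{\xi_i}+\|P_A^\perp\mu\|^2 .
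\]
Condition on $\mathcal F_i$. By (F1), (F2) and a union bound, except with probability $4e^{\lambda-3\lambda}\le4e^{-2\ell}$, all $A\in\cL$ satisfy
\[
\big|\|P_A\xi_i\|^2-|A|\big|\le2\sqrt{3d\lambda}+6\lambda\le\eta mb^2,\qquad |\ip{P_A^\perp\mu}{\xi_i}|\le\sqrt{6\lambda}\,\|P_A^\perp\mu\|.
\]
If $\pa(i)\subseteq A$, then $P_A^\perp\mu=0$, and the first claim follows from $\mathcal V$.

Suppose that $\pa(i)\not\subseteq T$. Write $P_A^\perp\mu=\bX v$, where $v-\beta$ is supported on $A$. The last parent $k$ of $i$ lies outside $T$. It is therefore the last node of $\supp v$, and $v_k=\beta_k$. By \eqref{eq:coord} and \eqref{eq:design}, $\|P_A^\perp\mu\|^2\ge(1-\eta^2)mb^2$. In particular $2\sqrt{6\lambda}\le\eta\|P_A^\perp\mu\|$, and so
\[
R(i,A)\ge\|\xi_i\|^2-\eta mb^2+(1-\eta)(1-\eta^2)mb^2\ge m+(\tfrac12+\eta)mb^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(i)]
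Apply Lemma~\ref{lem:var} to each of the at most $n^2$ pairs $(i,T_t)$ with $i\notin T_t$. Take $\cL$ to be all subsets of $T_t$ of size at most $d$, and $\lambda=d\log(en/d)+\ell$. If all the conclusions hold, then by induction the list after round $t$ is $T_t$. The failure probability is at most $(1+2n)e^{-\ell}+4n^2e^{-2\ell}$. This is at most $\delta$, because $e^{-\ell}\le\delta/(64nd)$.
\end{proof}

\subsection{Finding the parents}

We need two deterministic lemmas, which are proved in Appendix~\ref{app:extra}. In both, $S\subseteq[n]$ is a fixed set with $|S|\le d$.

\begin{lemma}\label{lem:count}
For $k\ge1$, let $\cA_k$ be the family of sets $A\subseteq[n]\setminus S$ with $|A|\le d$ for which there is a vector $v$ with
\[
\supp v\subseteq S\cup A,\qquad |v_j|\ge b\ \text{ for }j\in A,\qquad \tau\|v\|_\Sigma^2\le kb^2 .
\]
Then $|\cA_k|\le\exp((1+2\eta)^2k\ell)$.
\end{lemma}

\begin{lemma}\label{lem:masked}
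Call $j\notin S$ \emph{masked} if there is a vector $v$ with $|v_j|\ge b$, $\|v\|_\Sigma\le b/3$, and $v_l=0$ for every $l\notin S$ that comes after $j$. At most $d\Lambda$ nodes are masked.
\end{lemma}

From now on assume $m\ge\max\{(1+\epsilon)m_{\rm par},m_0\}$. Since $(1+40\eta)(1-\eta^2)\ge(1+7\eta)^2$, this gives $(1-\eta^2)m\ge\tau/\omega^2$.

Call $T$ \emph{regular} if \eqref{eq:z} is feasible for all $j\in T$, and $\|\bX v\|^2\ge(1-\eta^2)m\|v\|_\Sigma^2$ for all $2d$-sparse $v$ supported on $T$. Regularity depends only on $\bX_T$. Its second condition and \eqref{eq:coord} imply that such $v$ satisfy
\begin{equation}\label{eq:reg}
|v_j|\le\sqrt\tau\,\|v\|_\Sigma\le\omega\|\bX v\|.
\end{equation}
For $v$ supported on $U$ we have $\ip{a_{j,U}}{\bX v}=v_j$. Hence $\|a_{j,U}\|\le\omega$ whenever $T$ is regular, $U\subseteq T$ and $|U|\le2d$.

On $\cD$ every $T$ is regular. The second condition is immediate from \eqref{eq:design}. For the first, take $z=\bX\Theta e_j/m$ and note that $\|\Theta e_j\|_\Sigma^2=\Theta_{jj}\le\tau$. Then \eqref{eq:design} gives $\|z\|^2\le(1+\eta^2)\tau/m\le\omega^2$. For $v$ supported on $U$, it also gives
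\[
|\ip{z-a_{j,U}}{\bX v}|=|\ip{z}{\bX v}-v_j|\le\eta^2\sqrt\tau\,\|v\|_\Sigma\le\eta^2\omega\|\bX v\|,
\]
which is the second constraint in \eqref{eq:z}.

\begin{proposition}\label{prop:win}
Let $\pa(i)\subseteq T$. Condition on $\mathcal F_i$ and suppose that $T$ is regular. Then $s=\operatorname{sign}(\beta_T)$ wins on $(x_i,T)$ with probability at least $1-10de^{-\ell}$.
\end{proposition}

\begin{proof}
Let $S=\pa(i)$. Consider a competitor $s'$, with $U,D,\sigma,w$ as in the tournament. Since $S\subseteq U$, we have $\ip{a_{j,U}}{\mu}=\ip{z_{j,U}}{\mu}=\beta_j$. For $j\in D$ and $\vartheta\in[0,1]$,
\begin{equation}\label{eq:margin}
\sigma_j\big(\beta_j-\vartheta b(s_j+s'_j)\big)\ \ge\
\begin{cases}\vartheta b&\text{if }j\notin S,\\(1-\vartheta)b&\text{if }j\in S.\end{cases}
\end{equation}

\emph{A witness for each competitor.} Because $w$ is the shortest point of a convex hull, $\ip{w}{\sigma_ja_{j,U}}\ge\|w\|^2$ for all $j\in D$. Write $bw/\|w\|^2=\bX v$ with $v$ supported on $U$. Then
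\begin{equation}\label{eq:witness}
\sigma_jv_j\ge b\ \text{ for }j\in D,\qquad \|\bX v\|^2=\rho^2k(s,s').
\end{equation}
We have $U\setminus S\subseteq D$. So by \eqref{eq:reg}, $U\setminus S\in\cA_k$ for every $k\ge k(s,s')$.

\emph{Far competitors.} Fix an integer $k\ge K$ and a set $U=S\cup A\subseteq T$ with $A\in\cA_{k+1}$. Let $Y_{U,k}$ be the supremum of $\ip{u}{\xi_i}$ over all $u$ in the convex hull of $\{\pm a_{j,U}:j\in U\}$ with $\|u\|\le\omega/\sqrt k$. Since $\rho\ge2\sqrt{2\ell}$, (F1) gives
\[
\E Y_{U,k}\le\omega\sqrt{2\log(4d)}\le\eta\omega\sqrt{2\ell}\le\eta b/2 .
\]
The supremum is an $(\omega/\sqrt k)$-Lipschitz function of $\xi_i$, so
\[
\Pr\big(Y_{U,k}\ge(\tfrac12-\eta)b\big)\le\exp\big(-k(1-3\eta)^2\rho^2/8\big)\le\exp\big(-(1+3\eta)^2k\ell\big).
\]
The last step uses $\rho^2\ge8(1+7\eta)^2\ell$ and $(1-3\eta)(1+7\eta)\ge1+3\eta$. By Lemma~\ref{lem:count}, the sum of these probabilities over $A$ and $k$ is at most
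\[
\sum_{k\ge K}e^{(2-2\eta k)\ell}\le2e^{-2\ell}.
\]
Suppose none of these events occurs. For a far $s'$, take $k=\lfloor k(s,s')\rfloor$. Then \eqref{eq:margin} with $\vartheta=\frac12$ gives $F_{s,s'}(x_i)\ge b/2-Y_{U,k}>\eta b$.

\emph{Near competitors.} Now $U\setminus S\in\cA_K$. By \eqref{eq:witness}, regularity, $\rho^2\le17\ell$ and $m\ge m_0$,
\[
\|v\|_\Sigma^2\le\frac{K\rho^2}{(1-\eta^2)m}\le\frac{b^2}9 .
\]
The tested coordinate $j$ is the last element of $D\supseteq U\setminus S$. Therefore either $j\in S$, or $v$ shows that $j$ is masked. By \eqref{eq:margin} with $\vartheta=\theta$, we have $F_{s,s'}(x_i)>\eta b$ for every near $s'$ once the following hold:
\begin{align*}
|\ip{z_j}{\xi_i}|&<(\theta-2\eta)b&&\text{for all masked }j\in T,\\
|\ip{z_j}{\xi_i}|&<(1-\theta-2\eta)b&&\text{for all }j\in S,\\
|\ip{z_{j,U}-z_j}{\xi_i}|&\le\eta b&&\text{for all }j\in U=S\cup A\subseteq T,\ A\in\cA_K .
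\end{align*}
Since $\ell\le\ell'\le2\ell$, both $\theta$ and $1-\theta$ are at least $2/5$. Also $(1-5\eta)(1+7\eta)\ge1$. Hence $(\theta-2\eta)\rho\ge\sqrt{2\ell'}$ and $(1-\theta-2\eta)\rho\ge\sqrt{2\ell}$. By Lemma~\ref{lem:masked}, the first two lines fail with probability at most $2d\Lambda e^{-\ell'}+2de^{-\ell}=4de^{-\ell}$.

For the third line, $\|z_{j,U}-z_j\|\le\eta^2\omega$ and $|\cA_K|\le e^{2K\ell}$. It fails with probability at most $4d\exp(2K\ell-4\ell/\eta^2)\le4de^{-\ell}$. Adding the failure probabilities proves the proposition.
\end{proof}

Part (ii) of Theorem~\ref{thm:upper} follows, since $e^{-\ell}+10nde^{-\ell}\le\delta$.

\subsection{Finding both at once}

The next lemma does not assume that $\pa(i)\subseteq T$.

\begin{lemma}\label{lem:list}
Condition on $\mathcal F_i$ and suppose that $T$ is regular. There is an $\mathcal F_i$-measurable list of at most $e^{9\ell/\eta^2}$ patterns such that, with probability at least $1-e^{-2\ell}$, no pattern outside the list wins on $(x_i,T)$.
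\end{lemma}

\begin{proof}
Conditionally, $x_i\sim\cN(\mu,I)$. Let $W_s$ be the set of $y$ on which $s$ wins, and let $p_s=\Pr(x_i\in W_s)$. Put $u=\eta\sqrt\ell$ and $x=3\sqrt\ell/\eta$. List the patterns with $p_s>\Phi(-x)$. The sets $W_s$ are disjoint, so the list has size at most $1/\Phi(-x)\le e^{x^2}$.

Every $F_{s,s'}$ is $2\omega$-Lipschitz, and $2\omega u<\eta b$. So $F_{s,s'}>0$ on the $u$-neighbourhood $W_s^u$ of $W_s$. By antisymmetry, these neighbourhoods are also disjoint.

For an unlisted $s$ with $p_s>0$, write $p_s=\Phi(-x_s)$ with $x_s\ge x$. With $\phi=\Phi'$, (F3) gives
\[
\Pr(x_i\in W_s^u)\ge\Phi(-x_s+u)=\int_{x_s}^\infty\phi(t)e^{ut-u^2/2}\,dt\ge e^{ux-u^2/2}p_s\ge e^{2\ell}p_s .
\]
Summing over the unlisted patterns gives $\sum p_s\le e^{-2\ell}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(iii)]
For each pair $(i,T_t)$ with $i\notin T_t$, let $\cL$ consist of the supports of the patterns listed in Lemma~\ref{lem:list}, together with $\pa(i)$ if $\pa(i)\subseteq T_t$. If $T_t$ is not regular, let $\cL$ be empty. Apply Lemma~\ref{lem:var} with $\lambda=10\ell/\eta^2$. Its hypothesis holds for large $C_\epsilon$, because
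\[
mb^2\ge C_\epsilon\ell\qquad\text{and}\qquad mb^2=\sqrt{m\cdot mb^4}\ge\sqrt{16\,C_\epsilon d\ell}.
\]
Apply Proposition~\ref{prop:win} once for each node $i$, at the $t$ with $i\in T_{t+1}\setminus T_t$. The events $\cD$ and $\mathcal V$ and all these conclusions hold together, except with probability
\[
e^{-\ell}+2ne^{-\ell}+10nde^{-\ell}+5n^2e^{-2\ell}\le18nde^{-\ell}\le\delta .
\]
Suppose they hold and the current list of the algorithm is $T_t$. A node in $T_{t+1}\setminus T_t$ has a winner with support $\pa(i)$, and this set explains it. For a node outside $T_{t+1}$, any winner has its support in $\cL$, and that support does not explain it. So the round adds exactly $T_{t+1}\setminus T_t$, with the correct parents. Induction on $t$ completes the proof.
\end{proof}

\section{Proof of Lower Bound (Theorem \ref{thm:lower})}\label{app:lower}

Write $L=\log n$. In each ensemble, unused nodes are isolated. We put a prior on the ensemble and show that the Bayes success probability tends to zero. The worst-case success probability of every estimator then does too.

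The first two ensembles have $b\to0$ and $m=\lfloor cb^{-4}L\rfloor$ with $c<16$, so $m/L\to\infty$. The moderate deviation principle \cite[Theorem 3.7.1]{DZ98} then gives, for fixed $a>0$ and either sign,
\begin{equation}\label{eq:mdp}
\Pr\big(\pm(\chi^2_m-m)\ge2a\sqrt{mL}\big)=n^{-a^2+o(1)} .
\end{equation}

\begin{lemma}\label{lem:flip}
Fix $\zeta\in(0,1/10)$. Let $B,B'$ be models with $\|B\|=O(b)$ and
\[
\big\|\Theta'-\Theta-b^2(e_ie_i^\top-e_je_j^\top)\big\|_F\le\zeta b^2,\qquad i\ne j.
\]
For large $n$, with probability at least $1-n^{-3}$ under $B$, the log-likelihood ratio of $B'$ to $B$ is at least
\[
\tfrac12b^2\big(\|\xi_j\|^2-\|\xi_i\|^2\big)-(c/2+C\zeta)L,
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Let $\Delta=(I-B)^{-1}(\Theta'-\Theta)(I-B)^{-\top}$. For large $n$ we have $\Delta=b^2(e_ie_i^\top-e_je_j^\top+E)$ with $\|E\|_F\le2\zeta$. Both precision matrices have determinant one. With $Z^{(k)}$ the noise vector of sample $k$, the log-likelihood ratio is therefore
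\[
-\tfrac12\sum_{k=1}^mZ^{(k)\top}\Delta Z^{(k)}=\tfrac12b^2\big(\|\xi_j\|^2-\|\xi_i\|^2\big)-\tfrac12b^2\sum_{k=1}^mZ^{(k)\top}EZ^{(k)} .
\]
Also $\det(I+\Delta)=1$. Expanding $\log\det(I+\Delta)=0$ gives
\[
b^2\tr E=\tr\Delta=(\tfrac12+o(1))\|\Delta\|_F^2\le(1+O(\zeta))b^4 .
\]
By (F2) applied to $I_m\otimes E$ with $x=3L$, the last sum is at most $m\tr E+O(\zeta)\sqrt{mL}$ with probability at least $1-n^{-3}$. The claim follows from $mb^4\le cL$.
\end{proof}

Call $j$ \emph{$a$-high} if $\|\xi_j\|^2\ge m+2a\sqrt{mL}$, and call $i$ \emph{$a$-low} if $\|\xi_i\|^2\le m-2a\sqrt{mL}$. If $j$ is $a$-high and $i$ is $a$-low, the bound of Lemma~\ref{lem:flip} is at least
\begin{equation}\label{eq:gain}
\big(2a\sqrt c-c/2-C\zeta-o(1)\big)L .
\end{equation}
Under a uniform prior, maximum likelihood is Bayes optimal. It suffices to show that, under every model of the ensemble, some other model has strictly larger likelihood with probability $1-o(1)$, uniformly over the models.

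\paragraph{Ensemble for $8\log(n)/b^4$.}
As in \cite{DKY25}, take a matching of $\lfloor n/2\rfloor$ edges of weight $b$. We allow all its orientations. A topological ordering determines the orientation. Reversing an edge $j\to i$ changes $\Theta$ by exactly $b^2(e_ie_i^\top-e_je_j^\top)$.

Let $a=(1-\zeta)/\sqrt2$. By \eqref{eq:mdp}, each edge independently has an $a$-high tail and an $a$-low head with probability $n^{-(1-\zeta)^2+o(1)}$. So with probability $1-o(1)$ some edge does. For $c<8$ and small $\zeta$, \eqref{eq:gain} is positive. A union bound over the edges in Lemma~\ref{lem:flip} proves (i).

\paragraph{Ensemble for $16\log(n)/b^4$.}
Fix a small $\zeta>0$, a power of two $r$ with $\log r/\log(2r)>1-\zeta$, and an integer $N\ge(6r/\zeta)^2$. Implied constants in this construction may depend on $r$ and $N$.

Let $\mathcal T$ be a rooted tree whose leaves all have depth $h$ and whose other vertices, including the root, have degree $2r$. A \emph{state} is an orientation of $\mathcal T$ in which every non-leaf vertex has $r$ incoming and $r$ outgoing edges. States exist, as one sees by orienting from the root down. Build a weighted undirected graph, the \emph{skeleton}, as follows.
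\begin{itemize}
\item Each non-leaf vertex $v$ becomes a clique $C_v$ of $2r$ nodes, with weights $1$ and a fixed linear order.
\item Each edge $e$ of $\mathcal T$ becomes a node $p_e$, called a \emph{port}. For each non-leaf endpoint $v$ of $e$, the port is joined to all of $C_v$. The weights between the $2r$ ports at $v$ and the nodes of $C_v$ form a $\pm1$ Hadamard matrix.
\item If $e$ ends at a leaf, attach a path $p_e=y_0,y_1,\dots,y_N$, and identify the leaf with $y_N$. The edge $y_{k-1}y_k$ has weight $w_k>0$, where $w_k^2=2r-(2r-1)k/N$ for $0\le k\le N$.
\end{itemize}
The skeleton has $O((2r)^h)$ nodes. Take the largest $h$ for which it has at most $n$ nodes. Then $h=O(L)$, and $r^h\ge n^{1-\zeta}$ for large $n$.

A state orients the skeleton. Cliques follow their fixed orders. A tree edge $e=u\to v$ between non-leaves gives $C_u\to p_e\to C_v$. For a leaf edge, the attached path and the edges at its port all follow the direction of $e$. The result is acyclic, since the cliques are acyclic and contracting them leaves an oriented tree. Its in-degree is below $3r$, which is at most $d$ for large $n$. A topological ordering determines the state.

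\emph{The weights.} Let $B_0$ be the weight matrix of the oriented skeleton, and let $Q=B_0B_0^\top$. For $x\ne y$, the entry $Q_{xy}$ vanishes unless $x$ and $y$ have a common child. The only non-adjacent nodes with a common child are two ports entering the same clique. For them $Q_{xy}=0$, because distinct rows of a Hadamard matrix are orthogonal. Hence the off-diagonal part of $Q$ is supported on the skeleton.

Define $(B_1)_{xy}=Q_{xy}$ if $x\to y$, and $(B_1)_{xy}=0$ otherwise. Then $B_1+B_1^\top=Q-\diag Q$. The model of the state is
\[
B=tB_0+t^2B_1,\qquad t=b+b^{3/2}.
\]
Both $B_0$ and $B_1$ have bounded entries and boundedly many nonzero entries in each row and column. So for large $n$ every edge has weight of magnitude at least $t-O(t^2)\ge b$, and $\|B\|=O(b)$. It follows that $\tau(G)$ and the condition number are $1+o(1)$, and the model lies in $\mathcal M$. Its precision matrix is
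\begin{equation}\label{eq:expand}
\Theta=I-t(B_0+B_0^\top)+t^2\diag Q+\Gamma,\qquad \Gamma=t^3(B_0B_1^\top+B_1B_0^\top)+t^4B_1B_1^\top .
\end{equation}
The matrix $B_0+B_0^\top$ is the same in every state.

\emph{Reversing a path.} In every state, exactly $r^h$ leaves have a directed path to the root, and exactly $r^h$ leaves are reached from it. Take a leaf $j$ of the first kind and a leaf $i$ of the second. Reversing the path from $j$ to $i$ in $\mathcal T$ gives another state, whose matrices we mark with primes.

The entry $Q_{xx}$ is the total squared out-weight of $x$ in $B_0$. For a clique node it is $r$ plus the number of later nodes in the clique. For a port between two cliques it is $2r$. Neither depends on the state. On an attached path, $Q_{y_ky_k}=w_k^2$ if the leaf is a source. If the leaf is a sink, it equals $w_{k+1}^2$ for $k<N$, and $0$ for $k=N$. Since $w_N=1$,
\[
\big\|\diag Q'-\diag Q-(e_ie_i^\top-e_je_j^\top)\big\|_F=\sqrt{2N}\,\frac{2r-1}{N}\le\frac\zeta2 .
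\]
Only $O(h)$ edges change direction, and $B_0,B_1$ have bounded operator norm. So $B_0'-B_0$, $Q'-Q$ and $B_1'-B_1$ all have Frobenius norm $O(\sqrt h)$. Consequently
\[
\|\Gamma'-\Gamma\|_F=O(b^3\sqrt L)=o(b^2),
\]
where we used $b^2L\to0$. By \eqref{eq:expand} and $t\sim b$, the pair $B,B'$ satisfies the hypothesis of Lemma~\ref{lem:flip} for large $n$. With probability at least $1-1/n$, its conclusion holds for all $r^{2h}\le n^2$ pairs $(j,i)$ at once.

Let $a=1-\zeta$. The noise vectors are independent, and there are at least $n^{1-\zeta}$ leaves of each kind. By \eqref{eq:mdp}, with probability $1-o(1)$ some leaf $j$ of the first kind is $a$-high and some leaf $i$ of the second kind is $a$-low. For $c<16$ and small $\zeta$, \eqref{eq:gain} is positive. This proves (ii).

\paragraph{Ensemble for $c_\alpha\tau\log(n)/b^2$.}
This construction extends the three-node ensemble of \cite{DKY25} to long chains. By monotonicity we may assume $c>2$. Let $m=\lfloor c\tau b^{-2}L\rfloor$. If $\alpha=0$, put $\alpha'=0$. Otherwise choose $\alpha'\in(0,\alpha)$ with $c<c_{\alpha'}$. In both cases $0<c/2-\alpha'<\sqrt{2c}$, so
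\[
\nu:=\frac{(c/2-\alpha')^2}{2c}<1 .
\]
Set
\[
\zeta=(1-\nu)/2,\qquad p=n^{-\zeta},\qquad h=\lceil2/\zeta\rceil\ge4,\qquad N=\lfloor n^{\alpha'}\rfloor,\qquad a=\sqrt{\tau-1-h}.
\]

Form $\lfloor n/(3N)\rfloor$ independent blocks. Each has a chain $H_1\to\dots\to H_{2N}$ with weights $a$, and $N$ \emph{targets} $Y_1,\dots,Y_N$. For $j,t\in[N]$, let
\[
\tilde H_{j,t}=H_j-\E[H_j\mid H_{N+t}]=H_j-\gamma_{jt}H_{N+t},\qquad\tilde H_{0,t}=0 .
\]
Variances increase along the chain, so $0\le\gamma_{jt}\le1$. Moreover,
\begin{equation}\label{eq:resid}
\Var\tilde H_{j,t}\le\Var\big(H_j-a^{j-N-t}H_{N+t}\big)\le\sum_{k\ge1}a^{-2k}=\frac{1+o(1)}\tau .
\end{equation}
Each target independently draws a label $J_t$. The label is $0$ with probability $1-p$, and otherwise it is uniform on $[N]$. The structural equation of the target is
\[
Y_t=2bH_{N+t}+b\tilde H_{J_t,t}+\text{noise}.
\]
Its parents are $H_{N+t}$, with weight in $[b,2b]$, and also $H_{J_t}$, with weight $b$, if $J_t\ne0$. The graph determines the labels, and one topological ordering serves for all labels.

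\emph{Membership in the class.} A given $H_j$ is chosen by $h$ or more targets with probability at most $\binom Nh(p/N)^h\le n^{-2}$. So with prior probability at least $1-1/n$ this never happens, and then $\tau(G)\le1+a^2+h=\tau$.

In that case the precision matrix of a block has trace at most $3N\tau$. Chain nodes have variance at most $\tau^{2N-1}$, and targets have variance at most $6\tau^{2N-1}$. The covariance matrix of a block thus has trace at most $8N\tau^{2N-1}$, and the condition number of the model is at most $24N^2\tau^{2N}$. If $\alpha=0$, this equals $24\tau^2\le\kappa$. If $\alpha>0$, its logarithm is $n^{\alpha'+o(1)}$, which is at most $\log\kappa$ for large $n$. The prior therefore gives $\mathcal M$ probability $1-o(1)$, and it suffices to bound the Bayes success probability under this prior.

\emph{The Bayes error.} Let $g_{j,t}\in\R^m$ hold the samples of $b\tilde H_{j,t}$. Since $m/L\to\infty$, \eqref{eq:resid} and (F2) show that with probability $1-o(1)$ all these vectors satisfy $\|g_{j,t}\|^2\le(c+o(1))L$. Condition on chain samples with this property. The targets, together with their labels, are then independent. The Bayes rule picks the most probable label for each target separately.

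Given $J_t=j\ne0$, the log-likelihood ratio of label $j$ to label $0$ has law $\cN(\|g_{j,t}\|^2/2,\|g_{j,t}\|^2)$. If it is below $\log N$, then label $0$ is more probable than label $j$, because $p\le1/2$ for large $n$. This happens with probability
\[
\Phi\Big(\frac{\log N}{\|g_{j,t}\|}-\frac{\|g_{j,t}\|}2\Big)\ge n^{-\nu-o(1)},
\]
since the left side is decreasing in $\|g_{j,t}\|$. Each target is therefore mislabelled with probability at least $pn^{-\nu-o(1)}=n^{-1+\zeta-o(1)}$. For large $n$ there are at least $n/4$ targets. All are labelled correctly with probability at most $\exp(-n^{\zeta-o(1)})$, which proves (iii).

\section{Additional Proofs}\label{app:extra}

\subsection{Proof of Lemma \ref{lem:count}}

Let $q=\sqrt{2\log(8n)}+\sqrt{2\log(8d)}$ and $h=b/q$. Let $g\sim\cN(0,h^2\Theta/\tau)$, so each coordinate of $g$ has variance at most $h^2$. The sets
\[
E_A=\Big\{x\in\R^n:\ \big\{j\notin S:|x_j|>h\sqrt{2\log(8n)}\big\}=A\Big\}
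\]
are disjoint.

Fix $A\in\cA_k$ and a corresponding vector $v$. We have $v+g\in E_A$ whenever $|g_j|\le h\sqrt{2\log(8n)}$ for all $j$ and $|g_j|<h\sqrt{2\log(8d)}$ for all $j\in A$. A union bound gives $\Pr(v+g\in E_A)\ge1/2$.

Put $u=\sqrt\tau\,\|v\|_\Sigma/h\le q\sqrt k$. At the point $v+g$, the ratio of the density of $g$ to the density of $v+g$ equals $e^{-uY-u^2/2}$, where $Y$ is standard normal. Since $\Pr(Y>1)\le1/4$,
\[
\Pr(g\in E_A)=\E\big[\mathbf 1\{v+g\in E_A\}\,e^{-uY-u^2/2}\big]\ge\tfrac14e^{-u-u^2/2}\ge e^{-(u+2)^2/2}\ge e^{-k(q+2)^2/2}.
\]
Summing over $A$ gives $|\cA_k|\le e^{k(q+2)^2/2}$. Finally, $\log(8n)\le\ell$ and $2\le\sqrt{2\log(8d)}\le\eta\sqrt{2\ell}$, so $q+2\le(1+2\eta)\sqrt{2\ell}$. \qed

\subsection{Proof of Lemma \ref{lem:masked}}

The claim is trivial if $\Lambda=n$. If $S=\emptyset$, no node is masked, by \eqref{eq:coord}. So assume that $\Lambda=1+\log\kappa$ and $S\ne\emptyset$, and number the nodes in the fixed topological ordering.

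Let $r_l\in\R^S$ be row $l$ of $(I-B)^{-1}$, restricted to the columns in $S$. Put $\lambda=\lambda_{\min}(\Sigma)$ and
\[
V_j=\lambda I+\sum_{l>j}r_lr_l^\top,\qquad 0\le j\le n .
\]
Then $V_n=\lambda I$ and $V_0=\lambda I+\Sigma_{SS}$, so $\det V_0/\det V_n\le(1+\kappa)^d$.

Let $j$ be masked, with corresponding vector $v$. Put $u=(I-B)^{-1}v$, so that $\|u\|\le b/3$. By triangularity, $u_l=\ip{r_l}{v_S}$ for $l>j$, and $u_j=v_j+\ip{r_j}{v_S}$. Therefore
\[
v_S^\top V_jv_S\le\lambda\|v\|^2+\|u\|^2\le\frac{2b^2}9,\qquad \ip{r_j}{v_S}^2\ge\frac{4b^2}9 .
\]
Cauchy--Schwarz gives $r_j^\top V_j^{-1}r_j\ge2$, and hence
\[
\det V_{j-1}=(1+r_j^\top V_j^{-1}r_j)\det V_j\ge3\det V_j .
\]
For every other $j$ we still have $\det V_{j-1}\ge\det V_j$. The number of masked nodes is thus at most $d\log_3(1+\kappa)\le d(1+\log\kappa)$. \qed

\end{document}
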